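# Decidable Verification and Π¹₂-Complete Synthesis for Golog Programs on Unknown Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Hofmann and Claßen showed that LTLf synthesis is decidable for Golog programs with ground actions over acyclic action theories in C². We ask how much of acyclicity can be given up. We add one self-dependent fluent, the position of a robot on an incompletely known map, which may be tested only through properties of the current location. Verification remains decidable, and so does synthesis if the agent decides when the trace ends. In Hofmann and Claßen's problem, however, the environment can prolong the trace. For this problem we prove a dichotomy in the number of *tracks*, the static partial injections along which the robot moves. With one track, synthesis is decidable. With two, it is Π¹₂-complete, even for a fixed program, the goal ⊤, and a single environment action without effects. We also construct a two-track program that has a terminating policy but no Borel one, hence none defined by first-order conditions. With two tracks, the problem remains undecidable over finite maps.

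## 1 Introduction

An agent often does not know how long its services will be needed. A patrol robot, for instance, may have to make another round whenever someone asks, in a building whose layout its designer knows only in part. Golog (Levesque et al. 1997) suits such tasks, because it combines nondeterministic programs with first-order descriptions of the world.

Hofmann and Claßen (2025) turn this situation into a synthesis problem. A policy must execute the program and satisfy an LTLf goal in every world allowed by the theory. It may depend on the world, but it cannot stop the environment from acting again. They decide the problem under three restrictions: the base logic is C², all actions are ground, and the dependencies between fluents are acyclic. The last two allow a robot to go to a named room, but not to move to the next room, whichever that is.

The known evidence that these restrictions are needed comes from the undecidability of *verification* (Zarrieß and Claßen 2016). This leaves open whether synthesis can be extended as far as verification. We show that it cannot. Our *navigation theories* extend acyclic theories by one position fluent, which is tested only locally and occurs in no other fluent's effect descriptor. We obtain the following results.

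| Problem on navigation theories | Status |
|---|---|
| Verification | decidable |
| Synthesis where the agent ends the trace | decidable |
| Synthesis where one player owns all actions | decidable |
| Synthesis with one track | decidable |
| **Synthesis with two or more tracks** | **Π¹₂-complete** |

The last line is our main result. It implies that neither the solvable nor the unsolvable instances can be enumerated. The obstacle also concerns the policies themselves. One solvable two-track instance has no Borel solution, so no abstraction by first-order types can represent a solution to it.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 introduces navigation theories and their decidable problems. Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

Golog verification is decidable over local-effect theories and over acyclic or flat theories in C² (Zarrieß and Claßen 2014, 2016). Verification is also decidable for bounded theories (De Giacomo, Lespérance, and Patrizi 2016). These results rest on finite abstractions, and Hofmann and Claßen (2025) solve a game on such an abstraction. We reuse Zarrieß and Claßen's observation that acyclic theories accumulate only finitely many effects. To our knowledge, no extension of acyclic theories was known to separate verification from synthesis.

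The closest lower bounds come from modal and description logics. Bonatti and Peron (2004) prove the μ-calculus with converse, nominals, and counting undecidable. Ortiz, Rudolph, and Šimkus (2010) and Rudolph (2016) obtain related results for query entailment. From this line of work we take the idea of detecting a defective grid as a cycle through an auxiliary enumeration. Grädel, Otto, and Rosen (1999) prove Σ¹₁-hardness for several extensions of two-variable logic. Castro and Cucker (1989) and Finkel (2009) prove Π¹₂-completeness of universality for machines on infinite words, and our reduction starts from a problem of that kind. Our contribution is to reach this level in a class where verification and agent-stopped synthesis are both decidable.

Our decision procedures reduce to the logic of Benedikt, Kostylev, and Tan (2020). Exchanging edges of equal type is a standard technique in this area. For its use with reachability in finite structures, see Kotek et al. (2015) and Charatonik and Witkowski (2016). Michaliszyn and Witkowski (2026) study two-variable logic with many successor relations.

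## 3 Preliminaries

We use the setting of Hofmann and Claßen (2025).

### Basic Action Theories

The objects are a countably infinite set $\mathcal N$ of standard names. A *trace* is a finite sequence of ground actions. A *world* $w$ assigns a truth value to every ground fluent atom after every trace. Fluents have arity at most two, and C² is two-variable first-order logic with counting.

A *basic action theory* $\mathcal D$ consists of a finite set $\mathcal D_0$ of C² sentences and, for each fluent $F$, a successor state axiom
$$\Box[a]F(\vec x)\equiv\gamma_F^+\vee F(\vec x)\wedge\neg\gamma_F^-.$$
Each $\gamma_F^\pm$ is a disjunction of formulas $\exists\vec y\,(a=A(\vec v)\wedge\varepsilon\wedge\kappa)$. For a ground action, each applicable disjunct reduces to a C² formula $\varepsilon(\vec x)$, the *effect descriptor*, conjoined with a C² sentence $\kappa$, the *context condition*. A fluent is *rigid* if both disjunctions are empty.

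The *dependency graph* has an edge from $F$ to every fluent in an effect descriptor of $F$. The theory is *acyclic* if this graph is. A model of $\mathcal D$ is determined by its initial state, a structure on $\mathcal N$ satisfying $\mathcal D_0$.

### Golog Programs

Programs are built from ground actions $\alpha$ and tests $\phi?$ using $\delta_1;\delta_2$, $\delta_1|\delta_2$, $\delta_1\|\delta_2$, and $\delta^*$. We write $\mathit{nil}$ for $\top?$. A *configuration* $\langle z,\rho\rangle$ consists of a trace and a remaining program.

A test is *final* if it holds, an action is never final, and $\delta^*$ is always final. A choice is final if one part is. A sequence or interleaving is final if both parts are.

Each transition appends one action to the trace:

- An action moves to $\mathit{nil}$, and a test has no transitions.
- If $\delta_1$ moves to $\rho$, then $\delta_1;\delta_2$ moves to $\rho;\delta_2$, and $\delta_1^*$ moves to $\rho;\delta_1^*$.
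- If $\delta_1$ is final, then $\delta_1;\delta_2$ also has the transitions of $\delta_2$.
- A choice has the transitions of both parts, and an interleaving moves in one part.

The *characteristic graph* (Claßen and Lakemeyer 2008) describes these transitions finitely. Its nodes are the remaining programs, and its guards and termination conditions are Boolean combinations of tests. Programs must be *situation-determined*: in each model, the trace determines the remaining program.

### LTLf and Policies

A goal $\Phi$ is an LTLf formula whose atoms are C² sentences. It can be translated into a deterministic finite automaton that reads their truth values (De Giacomo and Vardi 2015). The actions are partitioned into agent actions $\mathcal A_C$ and environment actions $\mathcal A_E$.

**Definition 1 (Policy).** A set $U$ of enabled actions is *valid* in a configuration if it contains all enabled environment actions and is nonempty unless the configuration is final. For each model $w$, a *policy* assigns a valid set $\pi(w,z,\rho)$ to the initial configuration and to every configuration reached by following the policy.

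The policy *releases* a configuration if that configuration is final and its set is contained in $\mathcal A_E$. It is *terminating* if every infinite execution following it contains infinitely many released configurations. It is a *solution* if, in addition, the trace of every released configuration that it reaches satisfies $\Phi$.

*Synthesis* asks whether a solution exists. This holds exactly if one exists in each model separately. *Verification* asks whether, in every model, the trace of every reachable final configuration satisfies $\Phi$.

For comparison, *agent-stopped synthesis* follows classical LTLf synthesis. The empty set is additionally valid in every final configuration, and an execution ends only when the agent selects it. Every execution must be finite and satisfy $\Phi$.

### Known Results

**Fact 1.** It is decidable whether a C² sentence has a model on $\mathcal N$ in which given unary predicates are finite.

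Benedikt, Kostylev, and Tan (2020, Corollary 5) decide satisfiability for an extension of C² with the quantifiers "finitely many" and "infinitely many". To obtain Fact 1, replace constants by disjoint singleton predicates, require an infinite domain, and apply Löwenheim–Skolem.

**Fact 2.**

1. The winner of a Büchi game on an arbitrary graph has a positional winning strategy (Zielonka 1998).
2. From a monadic second-order (MSO) sentence about words $(u_i)_{i\in\mathbb Z}$ with position $0$ distinguished, one can compute finitely many pairs $(\mathcal B^+,\mathcal B^-)$ of Büchi automata with the following property. The sentence holds iff, for some pair, $\mathcal B^+$ accepts $u_0u_1\cdots$ and $\mathcal B^-$ accepts $u_0u_{-1}\cdots$ (Büchi 1962; Shelah 1975).

**Fact 3** (Rogers 1967; Moschovakis 2009). Let $X,Y,Z$ range over subsets of $\mathbb N$ and $\eta$ over $\mathbb N^{\mathbb N}$. Write ${\restriction}j$ for the first $j$ values.

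1. Every Σ¹₁ predicate of $(n,X)$ has the form $\exists\eta\,\forall j\,R(n,X{\restriction}j,\eta{\restriction}j)$ with $R$ decidable. Prefixing $\forall X$ gives exactly the Π¹₂ sets of numbers.
2. "$Y$ is not hyperarithmetical in $X$" is a Σ¹₁ predicate of $(X,Y)$.
3. For every Borel function $F:2^{\mathbb N}\to\mathbb N^{\mathbb N}$ there is a $Z$ such that $F(X)$ is hyperarithmetical in $(X,Z)$ for all $X$.

## 4 Approach

We first define the class and represent its executions by a graph definable in C². We then identify questions about this graph that can be decided.

### Navigation Theories

Fix a unary fluent $\mathit{At}$ and a name $o$. For an $\mathit{At}$-free C² formula $\psi(x)$, write $@\psi$ for $\exists x\,(\mathit{At}(x)\wedge\psi(x))$. A sentence is *local* if it is a Boolean combination of such sentences and of $\mathit{At}$-free C² sentences. For a formula $\mu(y,x)$, let
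$$\hat\mu(y,x)\doteq\big(\mu(y,x)\wedge\exists^{=1}x\,\mu(y,x)\big)\vee\big(x=y\wedge\neg\exists^{=1}x\,\mu(y,x)\big).$$
Thus $\hat\mu$ sends an object to its unique $\mu$-neighbor if it has one, and otherwise to itself.

**Definition 2 (Navigation Theory).** A basic action theory is a *navigation theory* if:

1. $\mathcal D_0$ consists of $\forall x\,(\mathit{At}(x)\equiv x=o)$ and $\mathit{At}$-free sentences.
2. For finitely many action symbols $A$, there are $\mathit{At}$-free C² formulas $\mu_A$ such that the axiom for $\mathit{At}$ is
$$\Box[a]\mathit{At}(x)\equiv\bigvee_A\exists\vec u\,\big(a=A(\vec u)\wedge\exists y\,(\mathit{At}(y)\wedge\hat\mu_A(y,x))\big)\ \vee\ \mathit{At}(x)\wedge\neg\bigvee_A\exists\vec u\;a=A(\vec u).$$
3. $\mathit{At}$ occurs in no other effect descriptor, and its self-loop is the only possible cycle of the dependency graph.
4. All ground context conditions are local.

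The theory has *$k$ tracks* if there are rigid binary fluents $S_1,\dots,S_k$, declared in $\mathcal D_0$ to be partial injections, such that each $\mu_A(y,x)$ entails $\bigvee_i(S_i(y,x)\vee S_i(x,y))$.

A *navigation instance* consists of a navigation theory, a program with local tests, a partition of its actions, and a goal with local atoms.

After every trace, $\mathit{At}$ holds of exactly one object, the *position*. The instances of Hofmann and Claßen are the case in which $\mathit{At}$ is unused.

### Game Arena

**Lemma 1.** From a navigation instance one can compute a finite set $Q$, an element $q_{\rm in}\in Q$, and $\mathit{At}$-free C² formulas $\mathit{edge}^\alpha_{q,q'}(x,y)$, $\mathit{fin}_q(x)$, and $\mathit{acc}_q(x)$ with the following property.

In the initial state of each model, these formulas define a graph on $Q\times\mathcal N$ whose unfolding from $(q_{\rm in},o)$ is the tree of reachable configurations. The second component of a node is the position. The formulas $\mathit{fin}$ mark the final configurations, and the formulas $\mathit{acc}$ mark those whose trace satisfies $\Phi$.

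We call this graph the *arena* and $(q_{\rm in},o)$ its *root*. Its reachable part can be infinite, so we reason about it symbolically.

A property of structures is *expressible* if it has the form "some expansion by further predicates satisfies $\varphi$ and makes certain unary predicates finite", for a computable C² sentence $\varphi$. Expressible properties are closed under conjunction, disjunction, and existential quantification of predicates. By Fact 1, we can decide whether some model of $\mathcal D$ has such a property.

**Lemma 2.** Let $Q$ be finite, and let a graph on $Q\times\mathcal N$ and two sets $A,B$ of nodes be defined in C². The existence of a path from some node of $A$ to some node of $B$ is expressible.

**Theorem 1.** The following problems are decidable for navigation instances:

1. verification;
2. agent-stopped synthesis;
3. synthesis with $\mathcal A_E=\emptyset$ or $\mathcal A_C=\emptyset$.

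### Synthesis with One Track

On one track, the game is played on a word. The remaining difficulty is that this word lies inside an arbitrary C² structure. The next lemma lets us bound the gaps in a Büchi condition.

**Lemma 3.** Let $\varphi$ be a C² sentence implying that $S$ is a partial injection. One can compute a number $N$ with the following property.

Suppose that a model of $\varphi$ contains distinct objects $a_0,a_1,\dots$ with $S(a_i,a_{i+1})$, infinitely many of which satisfy a unary predicate $F$. By changing only binary atoms between distinct $a_i$, one obtains another model of $\varphi$ in which the forward $S$-orbit of $a_0$ is infinite, consists of objects $a_i$, and eventually meets $F$ at least once in every $N$ consecutive objects.

**Theorem 2.** Synthesis is decidable for navigation instances with one track.

## 5 Lower Bounds

All lower bounds use one two-track theory $\mathcal D^*$. The robot can keep answering requests in two ways: by carrying out an infinite computation, or by exploiting a defect of the map.

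### Patrol Robot

The rigid fluents are the tracks $S,G$ and a unary fluent $\mathit{Mark}$. Their interpretation is a *map*, and we write $s,g$ for its two partial injections. A unary fluent $\mathit{Mode}$ stores a control state. The agent has the actions $\mathit{go}_m(q)$ for $m\in\{s,s^{-1},g,g^{-1},\mathrm{id}\}$. The only environment action is $\mathit{req}$, which has no effect.

**Initial situation:** $S$ and $G$ are partial injections, $\mathit{At}$ holds exactly of $o$, and $\mathit{Mode}$ holds exactly of a name $q_0$.

**Successor state axioms:** The axiom for $\mathit{At}$ is that of Definition 2. It uses $S(y,x)$, $S(x,y)$, $G(y,x)$, and $G(x,y)$ as the formulas $\mu_A$ for the four actions with $m\ne\mathrm{id}$. Moreover,
$$\Box[a]\mathit{Mode}(x)\equiv\bigvee_m a=\mathit{go}_m(x)\ \vee\ \mathit{Mode}(x)\wedge\neg\bigvee_m\exists y\;a=\mathit{go}_m(y).$$

For a word $u$ of moves, $p\cdot u$ denotes the result of following $u$ from $p$, if defined. The word $u^{-1}$ undoes $u$. For fixed $u$ and a C² formula $\psi$, the statement "$x\cdot u$ is defined and satisfies $\psi$" is a C² formula. We write $\mathit{def}_u(x)$ for the case $\psi=\top$.

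**Definition 3 (Walker).** A *walker* $W$ has finitely many states, including $q_0$. Some states are *checkpoints*. Its finitely many transitions have the form $(q,\psi,m,q')$, where $\psi(x)$ is a C² formula about the map with no constant other than $o$. Such a transition leads from $(q,p)$ to $(q',p\cdot m)$ if $\psi(p)$ holds and $p\cdot m$ is defined. The walker *accepts* a map if some infinite run from $(q_0,o)$ enters checkpoints infinitely often.

**Program:** Let $\sigma$ be the nondeterministic choice, over all transitions of $W$, of
$$\big(\mathit{Mode}(q)\wedge@(\psi\wedge\mathit{def}_m)\big)?\,;\ \mathit{go}_m(q').$$
Let $\chi$ be the disjunction of $\mathit{Mode}(q)$ over all checkpoints $q$. The program answers each request by walking to the next checkpoint:
$$\delta_W\doteq\big(\mathit{req}\,;\ \sigma\,;\ (\neg\chi?;\sigma)^*\,;\ \chi?\big)^*.$$

**Specification:** $\top$. Every terminating policy is therefore a solution.

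**Lemma 4.** The program $\delta_W$ is situation-determined. In a model of $\mathcal D^*$, it has a terminating policy iff $W$ accepts the map. Always taking the first action offered by such a policy produces an accepting run.

### Simulating Counters

A *machine* $M$ is a nondeterministic finite automaton with checkpoints and with counters $0,\dots,d-1$, all initially zero. It can increment a counter, decrement a positive counter, and test a counter for zero. It can also test whether the value of counter $0$ belongs to an oracle $X\subseteq\mathbb N$. It *accepts* $X$ if some infinite run with oracle $X$ enters checkpoints infinitely often. Such machines can evaluate every decidable predicate (Minsky 1967).

The walker will store all counters in its position. For $i<d$, define
$$t\doteq s^d,\qquad f_i\doteq s^i\,g\,s^{-i},\qquad Z_i(x)\doteq\neg\mathit{def}_{f_i^{-1}}(x).$$
A *cell* is an object reachable from $o$ by a sequence of the words $f_0,\dots,f_{d-1}$. We write $\simeq$ for "both undefined, or both defined and equal".

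**Definition 4 (Well-Formed Map).** A map is *well-formed* if every cell $p$ satisfies:

- **(W1)** $p\cdot t^{-n}=o$ for some $n\ge0$.
- **(W2)** $p\cdot f_if_j\simeq p\cdot f_jf_i$ for all $i\ne j$.
- **(W3)** If $p=o$, then all $Z_i$ hold at $p$. Whenever $p\cdot f_j$ is defined, it agrees with $p$ on $Z_i$ for all $i\ne j$, and on $\mathit{Mark}$ if $j\ne0$.

A cell has a *visible defect* if it violates (W3), or if exactly one side of an instance of (W2) is defined. A walker can test this directly. It cannot directly compare the two sides of (W2), because it remembers no earlier position. The checkpoint condition will do this instead.

The walker $W_M$ has a *sink*, which is a checkpoint with an $\mathrm{id}$-loop. It follows fixed words through intermediate states that are not checkpoints. At the start, it chooses between two behaviors.

**Simulate:** Run $M$, keeping its checkpoints. To increment counter $i$, follow $f_i$, or enter the sink if $f_i$ is undefined. To decrement it, follow $f_i^{-1}$. Use $Z_i$ for zero tests and $\mathit{Mark}$ for the oracle.

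**Inspect:** Follow any number of words $f_i$ without passing a checkpoint. Then choose one of the following.

- **(I1)** Enter the sink if the current cell has a visible defect.
- **(I2)** Follow $t^{-1}$ repeatedly, passing a checkpoint each time. At an object other than $o$ where $t^{-1}$ is undefined, enter the sink.
- **(I3)** Choose $i\ne j$ and follow $f_if_j$. Then repeat this round: follow $(f_if_j)^{-1}f_jf_i$, follow $t^{-1}$ one or more times, and pass a checkpoint.

For a map $I$, let $X_I$ be the set of $n$ such that $o\cdot g^n$ is defined and marked.

**Lemma 5.** If $I$ is not well-formed, or if $M$ accepts $X_I$, then $W_M$ accepts $I$.

For the converse we need maps on which inspection fails. Identify $\mathcal N$ with $\mathbb N$ and $o$ with $0$. Let $B$ be $\mathbb N^d$ or a box $\{0,\dots,b\}^d$. Fix a computable bijection $\nu$ from $B$ onto an initial segment of $\mathbb N$ with $\nu(\vec0)=0$. Put $[v]=d\,\nu(v)$, and let $\mathbf 1_i$ be the $i$th unit vector.

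The *locations* of the map $I_{B,X}$ are the numbers $[v]+i$ with $v\in B$ and $i<d$. Its only facts are:

- $s(n)=n+1$ whenever both numbers are locations;
- $g([v]+i)=[v+\mathbf 1_i]+i$ whenever $v+\mathbf 1_i\in B$;
- $\mathit{Mark}([v])$ whenever $v_0\in X$.

We write $I_X$ for the case $B=\mathbb N^d$.

**Lemma 6.** On $I_{B,X}$, no inspection is accepting, and the simulation has exactly the runs of $M$ with oracle $X$ until an increment leaves $B$. In particular, every accepting run of $W_M$ on $I_X$ simulates an accepting run of $M$ on $X$.

### Results

**Theorem 3.** For each $k\ge2$, synthesis for navigation instances with $k$ tracks is Π¹₂-complete under many-one reductions. Hardness holds for one fixed program $\delta_W$, the goal $\top$, and the theories $\mathcal D^*\cup L$, where the input $L$ is a finite set of ground literals about the map.

The two set quantifiers in this result reflect two features of Definition 1. The policy is chosen after the world, and it must be prepared for infinitely many requests.

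Worlds form a Cantor space, with one coordinate for each ground atom and trace. A policy is *Borel* if, for all $z,\rho,\alpha$, the models $w$ with $\alpha\in\pi(w,z,\rho)$ form a Borel set. This covers every policy whose decisions are given by first-order sentences or countable Boolean combinations of them. The sentences may vary with the trace, even noncomputably. In particular, it covers the strategies on Hofmann and Claßen's finite arenas.

**Theorem 4.** There is a program $\delta_W$ over $\mathcal D^*$ that has a terminating policy but no terminating Borel policy. Moreover, there is a computable world in which none of its terminating policies is hyperarithmetical.

These theorems use infinite maps, but undecidability does not depend on them. Call a map *finite* if it makes only finitely many atoms true.

**Theorem 5.** There is a fixed program $\delta_W$ for which the following problem is Π⁰₁-complete: given a finite set $L$ of ground literals about the map, does $\delta_W$ have a terminating policy in every model of $\mathcal D^*\cup L$ with a finite map?

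## 6 Conclusion

The decidability theorem of Hofmann and Claßen extends to a robot with local tests on one track, and it fails on two. There, synthesis is Π¹₂-complete and may require non-Borel policies, although verification and agent-stopped synthesis remain decidable. Allowing the environment to prolong the trace is therefore a substantial change once the arena is infinite.

We have not determined the complexity of the decidable cases. Our lower bounds also use the fact that policies may depend on the whole world, as in the original definition. They do not settle the problem for policies restricted to local observations.

## A Proofs

### Proof of Lemma 1

A *substitution* $\theta$ assigns a C² formula $\theta_F(\vec x)$ to each fluent $F\ne\mathit{At}$. Let $\psi[\theta]$ be the result of replacing the atoms of $\psi$ accordingly. It can be written in C². To see this, first rewrite atoms with constants or repeated variables, for example $F(x,c)$ as $\exists y\,(y=c\wedge F(x,y))$. Then exchange $x$ and $y$ in $\theta_F$ where needed.

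We define a finite set $\Theta_F$ for each $F\ne\mathit{At}$, treating $F$ after all fluents on which it depends. Its generators are $F(\vec x)$ and the formulas $\varepsilon[\theta]$. Here $\varepsilon$ is an effect descriptor of $F$ for an action of the program, and $\theta$ takes values in the sets already defined. Let $\Theta_F$ consist of all Boolean combinations of the generators, up to propositional equivalence. Put $\Theta=\prod_F\Theta_F$.

Suppose that $\theta\in\Theta$ defines the current fluents in terms of the initial state. At the start, the identity does so. A local sentence then holds iff a computable C² formula holds of the position in the initial state. This formula replaces each $@\psi$ by $\psi[\theta](x)$ and each $\mathit{At}$-free sentence $\phi$ by $\phi[\theta]$.

After an action, $F$ is defined by
$$\theta'_F=\bigvee_{\varepsilon\in E^+}\varepsilon[\theta]\ \vee\ \Big(\theta_F\wedge\neg\bigvee_{\varepsilon\in E^-}\varepsilon[\theta]\Big),$$
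where $E^\pm$ contains the positive or negative descriptors of that action whose context conditions hold. Thus $\theta'\in\Theta$. The new position is given by $\hat\mu_A[\theta]$ for a move, and is unchanged otherwise.

Let $Q$ consist of the triples $(\theta,\rho,r)$, where $\theta\in\Theta$, $\rho$ is a node of the characteristic graph, and $r$ is a state of the automaton for $\Phi$. The state $r$ records the situations strictly before the current one. Let $q_{\rm in}$ consist of the three initial values.

Given such a triple, the truth values of finitely many local sentences determine finality, acceptance, the enabled actions, and the next triple for each action. If several edges of the characteristic graph are enabled for one action, take the first. By situation-determinedness, this loses no reachable configuration. A case distinction over the truth values yields the required formulas. ∎

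### Proof of Lemma 2

Represent a set $P$ of nodes by finite unary predicates $P_q$. Represent a set $E$ of edges between nodes of $P$ by binary predicates $E_{q,q'}$. Require that:

- every node has at most one $E$-predecessor;
- some node of $P\cap A$ has none;
- every node of $P\setminus B$ has an $E$-successor.

Since $Q$ is finite, these are C² conditions. A simple path from $A$ to $B$ satisfies them. Conversely, follow $E$ from the node given by the second condition. No node can repeat, and $P$ is finite, so the walk reaches $B$. ∎

### Proof of Theorem 1

By Fact 1, it suffices to show that failure in a given model is expressible.

**Verification.** It fails iff a final, non-accepting node is reachable from the root. Lemma 2 applies.

**Agent-stopped synthesis.** Let $V$ be the least set of nodes that contains:

- every final accepting node;
- every node that has environment edges, all of which lead into $V$;
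- every node that has no environment edge and has some edge into $V$.

From $V$, the agent forces a successful stop by descending through the stages of this definition. Outside $V$, it cannot stop successfully, and every nonempty valid set contains an action that stays outside $V$. So the agent fails iff the root is outside $V$. This holds iff the root is outside some set closed under the three rules. That is a C² condition on $|Q|$ new unary predicates.

**One player.** If $\mathcal A_E=\emptyset$, a configuration is released only when the policy selects $\emptyset$. Synthesis then coincides with agent-stopped synthesis.

If $\mathcal A_C=\emptyset$, the only candidate policy selects all enabled actions. It fails iff it reaches a final non-accepting node, a non-final node without successors, or the start of an infinite path of non-final nodes. The last case holds iff it reaches a set of non-final nodes each of which has a successor in the set. All three cases are expressible by Lemma 2. ∎

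### Proof of Lemma 3

**Types and profiles.** Replace constants by singleton predicates, and write all quantifiers in the form $\exists^{\ge j}$. Introduce a unary predicate for each quantified subformula. We may then assume that $\varphi$ consists of a sentence $\forall x\,\psi_0(x)$ and axioms $\forall x\,(P(x)\equiv\exists^{\ge j}y\,\psi(x,y))$, with $\psi_0$ and all $\psi$ quantifier-free. Let $m\ge1$ bound the thresholds $j$.

For $a\ne b$, the *type* $\mathrm{tp}(a,b)$ lists the atoms in $x,y$ true of $(a,b)$, including those in only one variable. Let $K$ be the number of types, and let $\#(a,\tau)$ count the $b\neq a$ with $\mathrm{tp}(a,b)=\tau$. A change preserves $\varphi$ if it preserves all atoms on single objects and all numbers $\min(\#(a,\tau),m)$.

The *profile* of $a$ consists of its own atoms and the numbers $\min(\#(a,\tau),m+1)$. The *color* of an edge $(a_i,a_{i+1})$ consists of its type and the profiles of its ends. Let $N$ be the number of possible colors.

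Call $b\ne a$ *rare for* $a$ if $\#(a,\mathrm{tp}(a,b))\le m$. At most $mK$ objects are rare for any given object.

**Selecting triples.** Join color $c$ to color $c'$ if a $c$-edge is directly followed by a $c'$-edge infinitely often. A tail of the given sequence is a walk in this finite graph. It visits infinitely often some color whose target satisfies $F$. That color therefore lies on a cycle of length $\ell\le N$. Repeat this cycle, starting from that color, to obtain $c_0,c_1,\dots$.

Let $V_n$ be the infinite set of objects $a_i$ with incoming color $c_n$ and outgoing color $c_{n+1}$. Let $E_n$ be the set of objects that are rare for all but finitely many members of $V_{n+1}$. Then $|E_n|\le mK$, since otherwise some member of $V_{n+1}$ would have more than $mK$ rare objects.

We choose $v_n\in V_n\setminus E_n$, with predecessor $u_n$ and successor $v'_n$, such that:

- the triple $(u_{n+1},v_{n+1},v'_{n+1})$ lies entirely after $(u_n,v_n,v'_n)$;
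- $v_n$ is not rare for $v_{n+1}$;
- $u_{n+1}$ is not rare for $v'_n$.

This is possible by induction. Since $v_n\notin E_n$, infinitely many members of $V_{n+1}$ meet the second condition. The other requirements exclude only finitely many.

**Exchanging edges.** The edges $(v_n,v'_n)$ and $(u_{n+1},v_{n+1})$ both have color $c_{n+1}$. Hence they have the same type, and $v'_n$ and $v_{n+1}$ have the same profile. For every $n$ and each $a\in\{v_n,u_{n+1}\}$, exchange $\mathrm{tp}(a,v'_n)$ with $\mathrm{tp}(a,v_{n+1})$. This preserves the atoms on single objects, and different $n$ affect different unordered pairs.

Step $n$ leaves the counts of $v_n$ and $u_{n+1}$ unchanged. Let $\tau_1=\mathrm{tp}(v_{n+1},v_n)$ and $\tau_2=\mathrm{tp}(v'_n,u_{n+1})$ in the original model. Then $v'_n$ trades one partner of type $\tau_2$ for one of type $\tau_1$, and $v_{n+1}$ does the reverse.

By our choices, $\#(v_{n+1},\tau_1)>m$ and $\#(v'_n,\tau_2)>m$. Since the two profiles agree, both objects originally have more than $m$ partners of each type. Each object trades in at most one step, so all counts truncated at $m$ are preserved.

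The result is therefore a model of $\varphi$. In it, the orbit of $a_0$ is $a_0,\dots,u_0,v_0,v_1,v_2,\dots$, and $F(v_n)$ holds whenever $\ell$ divides $n$. ∎

### Proof of Theorem 2

**Reduction to words.** Let $s$ be the partial injection given by the track $S$. The *letter* $\lambda(p)$ of an object $p$ records the truth values of all $\mathit{fin}_q(p)$ and $\mathit{acc}_q(p)$. For $e\in\{-1,0,1\}$, it also records whether $s^e(p)$ is defined and which formulas $\mathit{edge}^\alpha_{q,q'}(p,s^e(p))$ hold. There are finitely many letters, each definable in C².

Put $p_0=o$. For $i\ge0$, let $p_{i+1}$ be $s(p_i)$ if this is defined, and $p_i$ otherwise. Define $p_{-1},p_{-2},\dots$ in the same way from $s^{-1}$.

The word $(\lambda(p_i))_{i\in\mathbb Z}$ describes a graph on $Q\times\mathbb Z$, with an $\alpha$-edge from $(q,i)$ to $(q',i+e)$ when the letter at $i$ says so. If it lists several edges for one action, keep the first. The robot moves only along $S$, so the unfolding of this graph from $(q_{\rm in},0)$ equals that of the arena.

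Definition 1 describes a Büchi game on this graph. The agent selects a valid set, and may release only accepting nodes. The environment then selects an action from the set. The agent loses if it has no selection, and wins by selecting $\emptyset$ or by releasing infinitely often.

By Fact 2(1), the agent wins iff some assignment of action sets to nodes satisfies the following conditions, where reachability and successors refer to that assignment:

- every reachable node has a valid set;
- every reachable released node is accepting;
- there is no nonempty set of reachable unreleased nodes each of which has a successor in the set.

This is an MSO property of the word. Apply Fact 2(2) to its negation. It remains to decide, for each resulting pair $(\mathcal B^+,\mathcal B^-)$, whether both automata accept in some model.

**Certificates.** Let $H^+$ be the graph on pairs $(r,p)$ of a state of $\mathcal B^+$ and an object. An edge follows a transition on $\lambda(p)$ and moves to $s(p)$, or stays at $p$ if $s(p)$ is undefined. Its root pairs the initial state with $o$. Define $H^-$ symmetrically. Each automaton accepts iff its graph has an infinite path from the root with infinitely many accepting nodes.

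Call such a graph *$N$-certified* if one of the following holds:

1. Some reachable accepting node lies on a cycle.
2. There are sets $U_1,\dots,U_N$ such that $U_1$ consists of accepting nodes and contains a reachable one, each node of $U_{j+1}$ has a successor in $U_j$, and each node of $U_1$ has a successor in some $U_j$.

Either condition implies acceptance. Both are expressible by Lemma 2. For the first, name the node by a singleton predicate and require paths to it from the root and from one of its successors. The second condition holds whenever an infinite path from the root eventually has an accepting node among every $N$ consecutive nodes.

**Completeness.** Let $\varphi$ be a C² sentence that includes $\mathcal D_0$ and defines a unary predicate for each letter. For each direction, it also has unary labels for the automaton states and defines a predicate $F^\pm$ for "labeled by an accepting state". It requires that an object has at most one label per direction. It further requires that a labeled object has a neighbor in that direction, labeled according to a transition on the object's letter. Let $N$ be the larger of the bounds from Lemma 3 for $S$ and for its inverse.

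Suppose that both automata accept in some model. If the orbit of $o$ in one direction is finite, then the reachable part of the corresponding graph is finite, so condition 1 holds. Leave the labels for that direction empty. If the orbit is infinite, label it by an accepting run. This gives a model of $\varphi$.

Apply Lemma 3 to each infinite orbit in turn. If one orbit is infinite, the two orbits share only $o$, so changes within one leave the edges of the other intact. Letters and labels are preserved because they are unary predicates. Since $\varphi$ still holds, the labels along each new orbit form a run, which now yields condition 2.

Thus both automata accept in some model iff both graphs are $N$-certified in some model. Fact 1 decides the latter. ∎

### Proof of Lemma 4

Put $\xi=(\neg\chi?;\sigma)$ and $\beta=\sigma;(\xi^*;\chi?)$, so that $\delta_W=(\mathit{req};\beta)^*$. The remaining program is:

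- $(\mathit{nil};\beta);\delta_W$ directly after $\mathit{req}$;
- $(\mathit{nil};(\xi^*;\chi?));\delta_W$ after the next agent action;
- $((\mathit{nil};\xi^*);\chi?);\delta_W$ after each further agent action.

Hence the program is situation-determined.

The final configurations are the initial one and those reached by an agent action that enters a checkpoint. In these, only $\mathit{req}$ is enabled, so every policy releases them. In all other configurations, the enabled actions are exactly the available steps of $W$.

Given an accepting run, select $\{\mathit{req}\}$ in final configurations and the next step of the run elsewhere. This is a terminating policy.

Conversely, the empty set is never valid for this program. Always taking the first offered action therefore gives an infinite execution. If the policy is terminating, this execution contains infinitely many final configurations. Deleting the occurrences of $\mathit{req}$ leaves an accepting run. ∎

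### Proof of Lemma 5

**Suppose that $I$ is not well-formed.** If some cell has a visible defect, (I1) accepts. If a cell $p$ violates (W1), then the sequence $p\cdot t^{-n}$ is infinite or ends at an object other than $o$, so (I2) accepts.

In the remaining case, (W1) holds for all cells, and there are a cell $p$ and indices $i\ne j$ such that
$$a=p\cdot f_if_j\qquad\text{and}\qquad b=p\cdot f_jf_i$$
are defined and distinct. Both are cells, so $a=o\cdot t^{n}$ and $b=o\cdot t^{n'}$ for some $n\ne n'$. By exchanging $i$ and $j$ if necessary, assume $n<n'$.

The word $(f_if_j)^{-1}f_jf_i$ leads from $a$ to $b$, and $n'-n\ge1$ repetitions of $t^{-1}$ lead back to $a$. Hence (I3) accepts.

**Suppose that $I$ is well-formed.** For $v\in\mathbb N^d$, let
$$h(v)\simeq o\cdot f_0^{v_0}\cdots f_{d-1}^{v_{d-1}}.$$
By (W2), adjacent factors can be exchanged, so $h(v+\mathbf 1_i)\simeq h(v)\cdot f_i$. Whenever $h(v)$ is defined, we obtain:

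- If $v_i>0$, then $h(v)\cdot f_i^{-1}=h(v-\mathbf 1_i)$, so $Z_i$ fails at $h(v)$.
- If $v_i=0$, then $Z_i$ holds at $h(v)$, by (W3) along the defining word.
- By (W3), $h(v)$ is marked iff $o\cdot f_0^{v_0}$ is. Since $f_0=g$, this means $v_0\in X_I$.

The simulation can therefore follow an accepting run of $M$ on $X_I$, representing the counters $v$ by the position $h(v)$. Either it does so forever, or an increment is undefined and it enters the sink. It accepts in both cases. ∎

### Proof of Lemma 6

The functions $s$ and $g$ are injective, and $g$ preserves residues modulo $d$. Reading $[v]$ as undefined for $v\notin B$, we have for every $v\in B$
$$[v]\cdot f_i\simeq[v+\mathbf 1_i],\qquad [v]\cdot f_i^{-1}\simeq[v-\mathbf 1_i].$$
Thus the cells are exactly the locations divisible by $d$. Moreover, $Z_i$ holds at $[v]$ iff $v_i=0$, and $[v]$ is marked iff $v_0\in X$. This proves the claim about the simulation.

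Condition (W3) follows as well. So does (W2), since for $i\ne j$ both sides are defined exactly when $v+\mathbf 1_i+\mathbf 1_j\in B$, and they are then equal. Hence (I1) never enters the sink.

The word $t^{-1}$ sends each cell $p\ne0$ to the cell $p-d$. Hence (I2) never enters the sink and passes only finitely many checkpoints.

In (I3), the word $(f_if_j)^{-1}f_jf_i$ fixes every cell on which it is defined. Each completed round therefore ends at a strictly smaller cell, so only finitely many rounds are completed.

An inspection that never chooses among (I1)–(I3) passes no checkpoint. ∎

### Proof of Theorem 3

**Membership.** Worlds, and policies for one world, can be coded as subsets of $\mathbb N$. A solution exists iff for every $w$ there is a $\pi$ such that, if $w\models\mathcal D$, then $\pi$ is a solution in $w$.

The instance contains finitely many first-order formulas. So being a model, being a policy, and satisfying $\Phi$ are arithmetical conditions on $(w,\pi)$, uniformly in the instance.

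The program has finitely many actions. By König's lemma, $\pi$ is terminating iff for every finite execution following $\pi$ there is an $n$ such that every continuation by $n$ steps following $\pi$ contains a further released configuration. This is also arithmetical. Hence the problem is in Π¹₂.

**Hardness.** Let $P$ be Π¹₂-complete. By Fact 3(1), there is a decidable $R$ with
$$n\in P\iff\forall X\,\exists\eta\,\forall j\;R(n,X{\restriction}j,\eta{\restriction}j).$$

With oracle $Y$, the machine $M$ first searches for the least $n\notin Y$. It treats $\{i\mid n+1+i\in Y\}$ as $X$. Then, for $j=0,1,\dots$, it does the following:

1. It evaluates $R(n,X{\restriction}j,\eta{\restriction}j)$ and blocks if this is false.
2. It passes a checkpoint.
3. It reads the next bit of $X$ and guesses $\eta(j)$ in an incrementing loop.

There are no other checkpoints. So if $n$ exists, $M$ accepts $Y$ iff $\exists\eta\,\forall j\,R(n,X{\restriction}j,\eta{\restriction}j)$.

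Let $W=W_M$. Put $c_j=[j\mathbf 1_0]$, taken for $B=\mathbb N^d$, so that $c_0=o$. Define
$$L_n=\{G(c_j,c_{j+1}),\ \mathit{Mark}(c_j)\mid j<n\}\cup\{\neg\mathit{Mark}(c_n)\}.$$
For every map $I$ satisfying $L_n$, the least number outside $X_I$ is $n$.

If $n\in P$, then $M$ accepts every such $X_I$. By Lemmas 5 and 4, there is a terminating policy in every model of $\mathcal D^*\cup L_n$.

If $n\notin P$, take an $X$ with no witness $\eta$, and let $Y=\{0,\dots,n-1\}\cup\{n+1+i\mid i\in X\}$. The map $I_Y$ satisfies $L_n$, and by Lemma 6 it is not accepted. By Lemma 4, the corresponding model has no terminating policy.

For $k>2$, add unused tracks. ∎

### Proof of Theorem 4

Write "$Y$ is not hyperarithmetical in $X$" in the normal form given by Fact 3(1) and (2). Code $Y$ and the existential witness, coordinate by coordinate, into one function $\eta$. This yields a decidable $R$ such that, for every $X$, the condition
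$$\forall j\;R(X{\restriction}j,\eta{\restriction}j)$$
has a witness $\eta$, but none that is hyperarithmetical in $X$. A witness exists because only countably many sets are hyperarithmetical in $X$.

Let $M$ perform steps 1–3 of the previous proof with this $R$, using its oracle directly as $X$. Let $W=W_M$. The machine accepts every oracle, so $\delta_W$ has a terminating policy by Lemmas 5 and 4.

Let $\pi$ be any terminating policy, and let $w_X$ be the model with map $I_X$. The position and mode after a trace are computable and independent of $X$. Thus $w_X$ is uniformly computable from $X$, and $X\mapsto w_X$ is continuous.

In $w_X$, always take the first action offered by $\pi$. By Lemmas 4 and 6, this produces an accepting run of $M$ on $X$. Counting the passes through the guessing loop gives a witness $\eta_X$. Each value of $\eta_X$ is computed by finitely many queries of the form "$\alpha\in\pi(w_X,z,\rho)$?".

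If $\pi$ were Borel, then $X\mapsto\eta_X$ would therefore be Borel. Take $Z$ from Fact 3(3). Then $\eta_Z$ would be hyperarithmetical in $Z$, a contradiction.

Finally, $w_\emptyset$ is computable. The restriction of $\pi$ to this world computes $\eta_\emptyset$, so it is not hyperarithmetical. ∎

### Proof of Theorem 5

By Lemma 4, the question is whether $W$ accepts every finite map satisfying $L$. On a finite map, a walker has finitely many reachable configurations, and acceptance is decidable. Counterexamples can thus be enumerated, which gives membership in Π⁰₁.

For hardness, let $M$ be a deterministic machine that first finds the least $n$ outside its oracle. It then simulates the $n$th Turing machine on empty input, passes a checkpoint after each step, and blocks if that machine halts. Let $W=W_M$, and define $L_n$ as in the proof of Theorem 3.

If the Turing machine does not halt, then $W$ accepts every map satisfying $L_n$, by Lemma 5.

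If it halts, then the run of $M$ on $X=\{0,\dots,n-1\}$ is finite. Choose $b$ larger than $n$ and than every counter value in this run, and let $B=\{0,\dots,b\}^d$. By Lemma 6, $W$ does not accept the finite map $I_{B,X}$. A permutation of the names fixing $o$ makes this map satisfy $L_n$. It does not affect acceptance, since $o$ is the only constant in the walker's tests.

Hence the complement of the halting problem reduces to the stated problem. ∎
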